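\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\JT}{J_{\mathrm{TD}}}
\newcommand{\JI}{J_{\mathrm{ISAC}}}

\title{The Age-of-Information Gain of Integrated Sensing and Communication: A Sharp Factor 5/4 for One Process--Monitor Pair, and Limits for Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we bound how much a base station gains in age of information (AoI) by sensing and communicating in the same slot instead of in separate slots. We use the status-updating model of Zanni, Assaad, and Soleymani, where communication is at least as reliable and as costly as sensing, and the objective is AoI plus operating cost. We allow any joint mode that acts on one process--monitor pair, performs neither function more reliably than the dedicated mode, and costs no less than communication. For a single pair, under every discount factor and under the average criterion, the optimal time-division cost is at most $5/4$ times the optimal integrated cost. The two costs per slot also differ by at most $1/(\lambda_0+\lambda_1)$, where $\lambda_0$ and $\lambda_1$ are the dedicated success probabilities, however large the operating costs are. Both bounds are attained when $\lambda_0=\lambda_1=1$. For $N$ heterogeneous pairs sharing $M$ channels under the average criterion, the worst-case ratio tends to $5/4$ as $M\to\infty$. Under the same criterion and for every $N$ and $M$, integration saves a number of slots per monitor that is bounded in terms of the success probabilities alone. If these stay bounded away from zero, the ratio tends to one as $N/M\to\infty$.
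\end{abstract}

\section{Introduction}

A remote monitor that cannot observe a physical process depends on two operations: the state of the process must be measured, and the measurement must be delivered. The age of information (AoI), which is the time elapsed since the newest delivered measurement was taken, accounts for the delays of both \cite{kaul,survey}. In an integrated sensing and communication (ISAC) system, one signal can perform the two operations at once \cite{liu}. The basic question about such a system is how much it gains over time division, where each slot serves one function. At the physical layer, this question is studied through tradeoffs between rate and estimation accuracy \cite{xiong}. We study it for the freshness of the delivered information.

Soleymani, Assaad, and Baras \cite{twomode} formulated status updating with separate sensing and communication actions as a Markov decision process (MDP), and proved that a monotone switching curve is optimal. Zanni, Assaad, and Soleymani \cite{source} added a joint action, which delivers the stored measurement while acquiring a new one. They proved that the optimal policy has two ordered thresholds under a condition on the discount factor, and proposed Whittle-type policies for several process--monitor pairs. Their results describe where the joint action is used. They do not say how much it is worth.

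Counting operations suggests a gain of up to two, since one joint slot does the work of two dedicated slots and may cost as little as one. A simple case suggests a smaller number. For one pair without operating costs, running both functions in every slot gives the average AoI $1/\lambda_0+1/\lambda_1$, the discrete-time form of a formula of Yates \cite{yates}. A renewal calculation shows that alternating the dedicated modes loses at most a quarter of this value. With operating costs or shared channels, this comparison no longer applies. The scheduler then waits, discards stale samples, and selects modes according to both ages, and a reduction in resource use can be converted into freshness. We show that the factor $5/4$ survives for one pair with arbitrary costs, and asymptotically for networks with many channels.

The time-division problem is close to AoI minimization through a half-duplex relay \cite{arafa,gu}, and multi-source relaying is studied in \cite{song}. Policies that retransmit a sample until it expires are optimal in related models with costly sampling \cite{gong,ozel,banerjee}, and Lemma~\ref{lem:td} below is a statement of that kind. These works optimize within one architecture. We are not aware of an earlier bound between the optimal costs of the integrated and time-division architectures that is uniform in the operating costs.

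\subsection{Contributions and Organization}

All results use the ordering of reliabilities and costs from \cite{source}. We enlarge the model of the joint action: its two functions may succeed separately, with any correlation.
\begin{itemize}
\item For one pair, under the discounted or average criterion, time division costs at most $5/4$ times the integrated optimum, and at most $1/(\lambda_0+\lambda_1)$ more per slot (Theorem~\ref{th:single}). Thus no admissible joint mode lowers the optimal cost by more than $20\%$. The factor is sharp already for the joint action of \cite{source}. The additive bound is sharp whenever $\lambda_0=\lambda_1\in(0,1/2]\cup\{1\}$.
\item For heterogeneous networks under the average criterion, the ratio is at most $5/4+O(\sqrt{\log M/M})$, uniformly in $N$ and in all parameters. The leading constant is sharp (Theorem~\ref{th:many}).
\item For every $N$ and $M$, again under the average criterion, integration saves at most $2\max_i(1/\lambda_0^i+1/\lambda_1^i)$ per monitor (Theorem~\ref{th:congested}). For fixed success probabilities, the relative gain is therefore $O(M/N)$.
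\end{itemize}

Section~\ref{sec:model} states the problem. Sections~\ref{sec:single} and~\ref{sec:multi} treat one pair and several pairs. Section~\ref{sec:tight} gives the extremal examples, and Section~\ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:model}

\subsection{System Model}

A base station stores its latest measurement of a process and forwards it to a monitor. The outcome of slot $k$ is a pair $(\xi^s_k,\xi^c_k)\in\{0,1\}^2$. Here $\xi^s_k=1$ means that a new sample is acquired, and $\xi^c_k=1$ means that the sample stored at the start of the slot is delivered. The base station observes the outcome. Given the past and the action, its law depends only on the action:
\begin{itemize}
\item $\mathsf{idle}$ costs $0$, and $\xi^s=\xi^c=0$;
\item $\mathsf{sense}$ costs $c_0$, with $\Pr(\xi^s=1)=\lambda_0$ and $\xi^c=0$;
\item $\mathsf{comm}$ costs $c_1$, with $\Pr(\xi^c=1)=\lambda_1$ and $\xi^s=0$;
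\item each member of an arbitrary family of \emph{joint modes} has its own cost and outcome law.
\end{itemize}

\begin{assumption}
Throughout the paper, $0<\lambda_0\le\lambda_1\le1$ and $0\le c_0\le c_1$. Every joint mode costs at least $c_1$ and satisfies
\[
\Pr(\xi^s=1)\le\lambda_0,\qquad \Pr(\xi^c=1)\le\lambda_1 .
\]
\end{assumption}

The joint action of \cite{source} is the case $\xi^s=\xi^c$, with success probability $\lambda_2\le\lambda_0$ and cost $c_2\ge c_1$. The assumption also admits an ideal waveform that keeps the full reliability of both functions at the price of communication alone.

\subsection{Freshness Metric}

Let $m_k\ge b_k\ge1$ be the AoI at the monitor and at the base station, written $\alpha^m_k$ and $\alpha^b_k$ in \cite{source}. The ages just after the action are
\[
m_k^+=m_k-\xi^c_k(m_k-b_k),\qquad b_k^+=(1-\xi^s_k)b_k,
\]
and $(m_{k+1},b_{k+1})=(m_k^++1,b_k^++1)$. Unless stated otherwise, $(m_0,b_0)=(1,1)$. Put
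\[
\ell:=1/\lambda_0+1/\lambda_1 .
\]
Every policy satisfies $\E b_{k+1}\ge1+(1-\lambda_0)\E b_k$ and $\E m_{k+1}\ge1+(1-\lambda_1)\E m_k+\lambda_1\E b_k$. Hence
\begin{equation}\label{eq:floor}
\liminf_{k\to\infty}\E m_k\ge\ell\ge\frac4{\lambda_0+\lambda_1}.
\end{equation}

\subsection{Performance Criterion and Optimization Problem}

The stage cost is $g_k=m_k+c(u_k)$, where $c(u)$ is the cost of action $u$. Policies may be randomized and history dependent. The cost per slot is
\[
J(\pi)=(1-\gamma)\,\E\sum_{k\ge0}\gamma^kg_k\quad(0<\gamma<1),\qquad
J(\pi)=\limsup_{n\to\infty}\frac1n\,\E\sum_{k<n}g_k\quad(\gamma=1).
\]
A \emph{time-division} policy never uses a joint mode. Let $\JT$ be the infimum of $J$ over these policies, and $\JI$ the infimum over all policies.

A network has $N$ pairs, each with its own parameters satisfying the assumption. Their outcomes are independent given the actions. At most $M$ pairs may be active, meaning not idle, in a slot. The stage cost is $N^{-1}\sum_ig_k^i$, and $\JT$ and $\JI$ are defined as before. As in \cite{source}, a joint mode senses and communicates for the same pair.

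\section{Single Process--Monitor Scenario}\label{sec:single}

\subsection{The Integration Gain}

For $\gamma\in(0,1]$, define
\begin{equation}\label{eq:const}
\beta=\frac{1-\gamma}{\gamma},\qquad h=\frac1{\lambda_0+\lambda_1+2\beta},\qquad
\theta=h(\lambda_0+\beta),\qquad\bar\theta=h(\lambda_1+\beta)=1-\theta .
\end{equation}

\begin{theorem}\label{th:single}
For one pair satisfying the assumption and every $\gamma\in(0,1]$,
\[
\JT\le\JI+h\le\JI+\frac1{\lambda_0+\lambda_1},\qquad
\JT\le(1+\theta\bar\theta)\,\JI\le\frac54\,\JI .
\]
The same bounds hold if the idle action is removed from both problems.
\end{theorem}

Without idling, this covers the single-pair problem of \cite{source}, with no condition on $\gamma$. With idling, the additive bound also covers its relaxed single-arm problem for every nonnegative subsidy. Indeed, a subsidy is equivalent to a common increase of the active costs, and $h$ does not depend on the costs.

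The proof does not compute either optimal policy. We first establish shape properties of the time-division value function. From it we build a potential that satisfies the Bellman inequality for every action, including the joint modes, if each delivery is charged $h$ times the age that it removes. The monitor's age grows by one per slot, so these charges amount to at most $h$ per slot.

\subsection{Proof of Theorem \ref{th:single}}

We allow idling and take $\gamma<1$ until Lemma~\ref{lem:avg}. Write
\[
\delta=c_1-c_0,\qquad y=\frac1{\lambda_1+\beta},\qquad d=m-b .
\]
The following identities are immediate from \eqref{eq:const}:
\begin{equation}\label{eq:id}
\bar\theta y=h,\qquad \bar\theta-\theta=h(\lambda_1-\lambda_0),\qquad
\lambda_1\theta-\lambda_0\bar\theta=\beta h(\lambda_1-\lambda_0),\qquad
y/\gamma=1+(1-\lambda_1)y .
\end{equation}
As in \cite{source}, the dynamic programming operators below are contractions for the norm $\sup_{m,b}|f(m,b)|\rho^{-m}$, where $1<\rho<1/\gamma$.

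\subsubsection{The Time-Division Value Function}
Let $V(m,b)$ be the optimal time-division cost from $(m,b)$, without the factor $1-\gamma$. It grows at most linearly in $m$. Define
\[
\phi(m)=V(m,m),\qquad U(m,b)=\gamma V(m+1,b+1),\qquad F(m)=U(m,m),
\]
where $U$ is defined for $m\ge b\ge0$. The Bellman equation can be written as
\begin{equation}\label{eq:bell}
\begin{aligned}
s(m,b)&:=m+c_0+U(m,b)-V(m,b)\\
&\phantom{:}=\max\bigl\{c_0,\ \lambda_0[U(m,b)-U(m,0)],\ \lambda_1[U(m,b)-F(b)]-\delta\bigr\}.
\end{aligned}
\end{equation}
We abbreviate $s(m)=s(m,m)$.

\begin{lemma}\label{lem:td}
The functions $\phi(m)$ and $s(m)$ are nondecreasing. Moreover, for $m\ge b\ge1$,
\begin{align}
&V(m,b)=\min\bigl\{\phi(m),\ m+c_1+\lambda_1F(b)+(1-\lambda_1)U(m,b)\bigr\},\label{eq:stop}\\
&s(m)+\beta[F(m)-F(b)]\le s(b)+d,\label{eq:conc}\\
&U(m,0)-U(b,0)\ge yd.\label{eq:slope}
\end{align}
\end{lemma}

\emph{Proof.} See Appendix~\ref{app:td}.

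Equation \eqref{eq:stop} says that a stored sample is either transmitted at once or has no value. We also need the cost of insisting on its delivery. Let $P$ be the solution of
\begin{equation}\label{eq:P}
P(m,b)=m+c_0+\lambda_1F(b)+(1-\lambda_1)K(m,b),\qquad K(m,b):=\gamma P(m+1,b+1).
\end{equation}
Thus $P$ is the cost of communicating until success, at the reduced price $c_0$, and acting optimally afterwards. For $b\ge0$, put
\[
r(b)=\frac1y\sum_{k\ge1}\gamma^k(1-\lambda_1)^{k-1}s(b+k).
\]
The weights in this sum add up to one. Lemma~\ref{lem:td} therefore gives
\begin{equation}\label{eq:r}
r(b)\ge s(b)\ge c_0\qquad(b\ge1).
\end{equation}

\begin{lemma}\label{lem:K}
For $m\ge b\ge0$,
\begin{equation}\label{eq:K}
K(m,b)=F(b)+y\,[d+r(b)].
\end{equation}
For fixed $m$, the function $K$ is nondecreasing in $b$, and $R:=U-K$ is nonincreasing in $b$. Moreover, $R\le y\delta$.
\end{lemma}

\begin{proof}
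For $b\ge1$ we have $(y/\gamma)r(b-1)=s(b)+(1-\lambda_1)yr(b)$ and $\phi(b)+s(b)=b+c_0+F(b)$. Together with \eqref{eq:id}, these give
\[
\phi(b)+\frac y\gamma[d+r(b-1)]=m+c_0+F(b)+(1-\lambda_1)y[d+r(b)].
\]
The left-hand side therefore solves \eqref{eq:P}, which proves \eqref{eq:K}. Since $F$ is nondecreasing, iterating \eqref{eq:P} shows that $P$ and $K$ are nondecreasing in $b$.

Subtracting \eqref{eq:P} from \eqref{eq:stop} gives
\[
R(m-1,b-1)=\gamma\min\bigl\{\phi(m)-P(m,b),\ \delta+(1-\lambda_1)R(m,b)\bigr\}.
\]
This is a fixed-point equation for a contraction. The contraction preserves being nonincreasing in $b$. It also preserves the upper bound $y\delta$, by the last identity in \eqref{eq:id}. Iterating from zero proves both claims about $R$.
\end{proof}

\subsubsection{The Main Inequality}
The next lemma bounds the combined benefit of the two functions when both run at full reliability.

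\begin{lemma}\label{lem:key}
For $m\ge b\ge1$, let $\Delta=F(m)-F(b)$ and $\Gamma=K(m,b)-K(m,0)$. Then $\Delta,\Gamma\ge0$, and
\[
\lambda_1\theta\Delta+\lambda_0\bar\theta\,\Gamma\le\theta s(m)+\lambda_1h[d+r(b)]+\theta\delta .
\]
\end{lemma}

\begin{proof}
Nonnegativity follows from Lemmas~\ref{lem:td} and~\ref{lem:K}. By $R\le y\delta$ and \eqref{eq:bell},
\[
K(m,0)\ge U(m,0)-y\delta\ge F(m)-s(m)/\lambda_0-y\delta .
\]
Hence \eqref{eq:K} gives $\Gamma\le-\Delta+s(m)/\lambda_0+y[\delta+d+r(b)]$. Using \eqref{eq:id},
\begin{align*}
\lambda_1\theta\Delta+\lambda_0\bar\theta\,\Gamma
&\le(\lambda_1\theta-\lambda_0\bar\theta)\Delta+\bar\theta s(m)+\lambda_0h[\delta+d+r(b)]\\
&=\theta s(m)+h(\lambda_1-\lambda_0)[s(m)+\beta\Delta]+\lambda_0h[\delta+d+r(b)].
\end{align*}
By \eqref{eq:conc} and \eqref{eq:r}, $s(m)+\beta\Delta\le d+r(b)$. The claim follows because $\lambda_1\ge\lambda_0$ and $\lambda_0h\le\theta$.
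\end{proof}

\subsubsection{A Potential for the Integrated System}
Consider any policy started from a state with $m=b$. For the analysis only, we attach a flag $f\in\{\mathsf I,\mathsf S,\mathsf D\}$ to the state. It starts at $\mathsf I$ and changes only as follows.
\begin{itemize}
\item It moves from $\mathsf I$ to $\mathsf S$ when $\xi^s=1$. In particular, $m=b$ while $f=\mathsf I$.
\item It moves from $\mathsf D$ to $\mathsf S$ when the dedicated action $\mathsf{sense}$ succeeds.
\item Under $\mathsf{comm}$ or a joint mode, it moves from $\mathsf S$ to $\mathsf D$ when $\zeta=1$. Here $\zeta\ge\xi^c$ is an indicator with conditional mean exactly $\lambda_1$, obtained from $\xi^c$ with an auxiliary coin.
\end{itemize}
Define
\begin{align*}
\psi_{\mathsf I}(m,m)&=\phi(m),\\
\psi_{\mathsf S}(m,b)&=\theta\phi(m)+\bar\theta V(m,b)-hc_0/\gamma,\\
\psi_{\mathsf D}(m,b)&=\theta\phi(m)+\bar\theta P(m,b)-hc_0/\gamma .
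\end{align*}
The last two potentials average two time-division systems. The first has missed the latest sample. The second holds it and, under flag $\mathsf D$, is obliged to deliver it.

\begin{lemma}\label{lem:step}
For every state, flag, and action $u$, with primes denoting the next state and flag,
\[
\psi_f(m,b)\le m+c(u)+hd\Pr(\xi^c=1)+\gamma\,\E\,\psi_{f'}(m',b').
\]
\end{lemma}

\begin{proof}
Let $\Psi_f(m,b)=\gamma\psi_f(m+1,b+1)$, and set
\[
\Lambda=\Psi_f(m,b)-\E\,\Psi_{f'}(m^+,b^+)-hd\Pr(\xi^c=1),\qquad
H_f=m+c_0+\Psi_f(m,b)-\psi_f(m,b).
\]
We must show that $\Lambda\le H_f+c(u)-c_0$. By \eqref{eq:bell}, \eqref{eq:P}, and \eqref{eq:K},
\begin{align*}
H_{\mathsf I}&=s(m),\\
H_{\mathsf S}&=\theta s(m)+\bar\theta s(m,b)+\beta hc_0,\\
H_{\mathsf D}&=\theta s(m)+\lambda_1h[d+r(b)]+\beta hc_0 .
\end{align*}

\emph{Idling.} Here $\Lambda=0$. Each $H_f$ is at least $c_0$, by \eqref{eq:bell}, \eqref{eq:r}, and $\theta+\lambda_1h+\beta h=1$.

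\emph{An active action under flag $\mathsf I$.} We have $d=0$ and $c(u)\ge c_0$. Also,
\[
\Lambda=\Pr(\xi^s=1)\bigl(\bar\theta[F(m)-U(m,0)]+hc_0\bigr)\le\bar\theta s(m)+\lambda_0hc_0\le s(m).
\]

\emph{The action $\mathsf{sense}$.} Under flag $\mathsf S$,
\[
\Lambda=\lambda_0\bar\theta[U(m,b)-U(m,0)]\le\bar\theta s(m,b)\le H_{\mathsf S}.
\]
Under flag $\mathsf D$, we use \eqref{eq:K}, \eqref{eq:slope}, and \eqref{eq:bell} to obtain
\begin{align*}
\Lambda=\lambda_0\bar\theta[K(m,b)-U(m,0)]
&\le\lambda_0\bar\theta[yr(b)+F(b)-U(b,0)]\\
&\le\lambda_0hr(b)+h(\lambda_1-\lambda_0)s(b)+\theta s(b)\le H_{\mathsf D}.
\end{align*}
The last step uses $s(b)\le r(b)$ and $s(b)\le s(m)$.

\emph{The action $\mathsf{comm}$ or a joint mode under flag $\mathsf D$.} Now $c(u)-c_0\ge\delta$. By \eqref{eq:K}, $\Psi_{\mathsf D}$ is the sum of $\theta F(m)+hm$ and a function of $b$ alone. Hence, for all four outcomes,
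\begin{equation}\label{eq:sep}
\Psi_{\mathsf D}(m,b)-\Psi_{\mathsf D}(m^+,b^+)=\xi^c(\theta\Delta+hd)+\xi^s\bar\theta\,\Gamma .
\end{equation}
Only the marginal success probabilities enter the expectation. Lemma~\ref{lem:key} gives
\[
\Lambda\le\lambda_1\theta\Delta+\lambda_0\bar\theta\,\Gamma\le H_{\mathsf D}+\delta .
\]

\emph{The action $\mathsf{comm}$ or a joint mode under flag $\mathsf S$.} Since $\Psi_{\mathsf S}=\Psi_{\mathsf D}+\bar\theta R$, the decrease of the potential is \eqref{eq:sep} plus
\[
\bar\theta\bigl[R(m,b)-(1-\zeta)R(m^+,b^+)\bigr].
\]
If $\zeta=0$, then $m^+=m$ and $b^+\le b$, so $R(m^+,b^+)\ge R(m,b)$ by Lemma~\ref{lem:K}. The additional term is therefore at most $\bar\theta\zeta R(m,b)$. By \eqref{eq:K} and \eqref{eq:bell}, this bound has mean
\[
\lambda_1\bar\theta[U(m,b)-F(b)]-\lambda_1h[d+r(b)]\le\bar\theta[s(m,b)+\delta]-\lambda_1h[d+r(b)].
\]
Adding Lemma~\ref{lem:key} gives $\Lambda\le\theta s(m)+\bar\theta s(m,b)+\delta\le H_{\mathsf S}+\delta$.
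\end{proof}

\subsubsection{From the Potential to the Optimal Costs}
Start any policy $\pi$ at $(m_0,m_0)$ with $m_0\in\{1,2\}$. Let $A^m=(1-\gamma)\E\sum_k\gamma^km_k$, and define $A^b$ likewise. Since $\xi^c_k(m_k-b_k)=m_k+1-m_{k+1}$, the age removed per slot is
\begin{equation}\label{eq:drop}
Q:=(1-\gamma)\,\E\sum_{k\ge0}\gamma^k\xi^c_k(m_k-b_k)=1-\beta(A^m-m_0).
\end{equation}
We have $m_k\ge2$ for $k\ge1$, so $0\le Q\le1$. Now sum Lemma~\ref{lem:step} with weights $\gamma^k$. The potentials grow at most linearly, so the terminal term vanishes, and
\begin{equation}\label{eq:main}
(1-\gamma)\phi(m_0)\le J(\pi)+hQ\le J(\pi)+h .
\end{equation}
Lemma~\ref{lem:step} holds conditionally on any history. Hence \eqref{eq:main} also holds for each pair under a network policy.

The next lemma passes to the average criterion. We state it for networks and keep track of channel use, since Section~\ref{sec:multi} needs that form.

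\begin{lemma}\label{lem:avg}
Let $\pi$ be a network policy with finite average cost $J$, and let $\eta>0$. There are single-pair time-division policies, with average costs $v_i$ and with $\Pr(\text{pair $i$ is active in slot }k)\to a_i$ as $k\to\infty$, such that
\[
\sum_iv_i\le NJ+\sum_i\frac1{\lambda_0^i+\lambda_1^i}+\eta,\qquad\sum_ia_i\le M+\eta .
\]
Each of them delivers infinitely many samples almost surely.
\end{lemma}

\emph{Proof.} See Appendix~\ref{app:avg}.

\begin{proof}[Proof of Theorem~\ref{th:single}]
For $\gamma<1$, the additive bound is \eqref{eq:main} with $m_0=1$. The computation in \eqref{eq:drop}, applied to $b_k$, gives $1-\beta(A^b-1)\le\lambda_0A^b$. Thus $A^b\ge1/(\lambda_0+\beta)$. We also have $Q\le\lambda_1(A^m-A^b)$. Since $Q\le1$,
\[
J(\pi)\ge A^m\ge\frac Q{\lambda_0+\beta}+\frac Q{\lambda_1+\beta}=\frac{hQ}{\theta\bar\theta}.
\]
Substituting this into \eqref{eq:main} proves the multiplicative bound, and $\theta\bar\theta\le1/4$.

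For $\gamma=1$, Lemma~\ref{lem:avg} with $N=M=1$ gives the additive bound. The multiplicative bound follows from \eqref{eq:floor}, because $h=\theta\bar\theta\ell$ when $\beta=0$.

Finally, suppose that idling is not allowed, and subtract $c_0$ from every action cost. Sensing is then free. Allowing idling now changes neither optimum, since an idle slot can be replaced by a sensing attempt, ignored in later decisions, without increasing any age. Both bounds therefore hold for the reduced costs. Adding $c_0$ back to both optima preserves them.
\end{proof}

\section{Multiple Process--Monitor Pairs Scenario}\label{sec:multi}

In this section we use the average criterion, $\gamma=1$. When channels are shared, a joint mode might help by releasing slots for other pairs. Lemma~\ref{lem:avg} rules this out if the channel constraint is imposed only on average, as in Whittle's relaxation \cite{whittle}. It remains to enforce the constraint in every slot.

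\subsection{Many Channels}

For $M\ge2$, put
\[
\epsilon=\sqrt{\frac{\ln M}M},\qquad\mu=\frac{1+M^{-1/2}}{(1-M^{-1/2})^2},\qquad
\kappa_M=\frac{2\mu-1}{1-\epsilon}=1+O\Bigl(\sqrt{\tfrac{\log M}M}\Bigr).
\]

\begin{theorem}\label{th:many}
Under the average criterion, every network with $M\ge2$ channels satisfies
\[
\JT\le\kappa_M\Bigl(\JI+\frac1N\sum_{i=1}^N\frac1{\lambda_0^i+\lambda_1^i}\Bigr)\le\frac54\,\kappa_M\,\JI .
\]
The supremum of $\JT/\JI$ over networks with $M$ channels and $N>M$ pairs tends to $5/4$ as $M\to\infty$.
\end{theorem}

Using concentration to implement a relaxed policy is standard; see \cite{tang} for AoI scheduling. We stretch time when the demand is too large, so no request is rejected. This keeps the pairs independent and makes $\kappa_M$ free of their parameters.

\begin{proof}
Fix $\pi$ with finite cost and $\eta>0$, and take the policies of Lemma~\ref{lem:avg}. Choose $q>0$ with $q(M+\eta)<(1-\epsilon)M$. We run the policies independently in \emph{rounds}. In each round, each pair executes the next step of its policy with probability $q$, and otherwise pauses.

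Measure ages in rounds for the moment. The numbers of rounds between consecutive steps of a pair are independent geometric variables $G$, independent of the trajectory of its policy. They satisfy $\E G=1/q$ and $\E[G(G+1)/2]=1/q^2$. A step at which the original age is $m$ thus contributes expected total age at most $(m-1)/q^2+1/q^2=m/q^2$. The first $n$ rounds contain $(q+o(1))n$ steps, except with superpolynomially small probability. Hence pair $i$ has average cost at most $v_i/q$ per round. Its probability of being active tends to $qa_i$.

Let $D_t$ be the number of active pairs in round $t$. We execute that round in $\max\{1,\lceil D_t/M\rceil\}$ slots, which respects the channel constraint. Fix a pair $i$, and let $D_t^{-i}$ count the other active pairs. The length of round $t$ is at most
\[
L_t=1+\lfloor D_t^{-i}/M\rfloor,
\]
and the sequence $(L_t)$ is independent of the trajectory of pair $i$. Set $L_t=1$ for $t<0$.

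For all $t$ beyond some $t_0$, the variable $D_t^{-i}$ is a sum of independent indicators with mean at most $(1-\epsilon)M$. Hence $\E(1-\epsilon)^{-D_t^{-i}}\le e^{\epsilon M}$, and for $j\ge1$,
\[
\Pr(L_t>j)\le(1-\epsilon)^{jM}e^{\epsilon M}\le e^{-j\epsilon^2M/2}=M^{-j/2}.
\]
It follows that $\E L_t^2\le\sum_{j\ge0}(2j+1)M^{-j/2}=\mu$.

Suppose that the age of monitor $i$ in round $t$ is $m$ rounds. The sum of its true ages over the slots of that round is at most
\[
L_t\Bigl(\sum_{w=t-m}^tL_w-1\Bigr).
\]
If $t-m\ge t_0$, independence and the Cauchy--Schwarz inequality bound the conditional mean of this expression by $(m+1)\mu-1\le(2\mu-1)m$. The terms with $w<t_0$ contribute a bounded amount, on an event whose probability tends to zero. The first $n$ slots lie within the first $n$ rounds, and stretching adds no operating cost. Thus pair $i$ has average cost at most $(2\mu-1)v_i/q$.

Sum over $i$, let $\eta\downarrow0$ and $q\uparrow1-\epsilon$, and take the infimum over $\pi$. This proves the first inequality, and \eqref{eq:floor} gives the second. The matching lower bound on the supremum is Proposition~\ref{prop:tight}(ii).
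\end{proof}

\subsection{Any Number of Channels}

Let $\ell_i=1/\lambda_0^i+1/\lambda_1^i$, with largest value $\ell_{\max}$ and smallest value $\ell_{\min}$.

\begin{theorem}\label{th:congested}
Under the average criterion, for all $N,M\ge1$,
\[
\JT\le\JI+2\ell_{\max},\qquad
\frac{\JT}{\JI}\le1+\frac{4M}N\cdot\frac{\ell_{\max}}{\ell_{\min}} .
\]
\end{theorem}

The lower bound in the proof adapts the convexity argument of \cite{kadota} to two stages. The schedule follows the use of fair queueing in broadcast scheduling \cite{hameed}.

\begin{proof}
\emph{Step 1: a lower bound for integrated policies.} Fix $\pi$ with finite cost. For each pair, divide time into cycles of two stages. The first stage ends at the first slot with $\xi^s=1$. The second starts in the next slot and ends at the first slot with $\xi^c=1$. Let $Z_i$ be the number of cycles that pair $i$ completes in $n$ slots.

An action that can end the first stage costs at least $c_0^i$ and ends it with probability at most $\lambda_0^i$. For the second stage, these numbers are $c_1^i$ and $\lambda_1^i$. The expected number of active slots is therefore at least $\ell_i\E Z_i$. The expected operating cost is at least $C_i\E Z_i$, where $C_i=c_0^i/\lambda_0^i+c_1^i/\lambda_1^i$.

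No sample taken during a cycle is delivered before the last slot of that cycle. Thus the monitor's age in the $j$th slot of a cycle is at least $j$. By the Cauchy--Schwarz and Jensen inequalities, its expected total age is at least $n^2/(2\E Z_i+2)$. Pass to a subsequence along which $\E Z_i/n\to\nu_i$ for all $i$. Then $\nu_i>0$, and
\begin{equation}\label{eq:lb}
\sum_i\ell_i\nu_i\le M,\qquad
J(\pi)\ge\frac1N\sum_i\Bigl(\frac1{2\nu_i}+C_i\nu_i\Bigr)\ge\frac{N\ell_{\min}}{2M}.
\end{equation}

\emph{Step 2: assigning pairs to channels.} Put $p_i=\ell_i\nu_i$ and $T_i=1/\nu_i+\ell_i$. Give pair $i$ the load $\ell_i/T_i=p_i/(1+p_i)$. Place the pairs in nonincreasing order of $p_i$, each on any channel whose total load stays at most one.

If pair $i$ fitted nowhere, every channel would have load above $1/(1+p_i)$. Each earlier pair $j$ has $p_j$ at least $1+p_i$ times its load. Every channel would then have $\sum p_j>1$, which contradicts \eqref{eq:lb}. Hence all pairs are placed.

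\emph{Step 3: scheduling one channel.} A \emph{job} of pair $j$ senses until success and then communicates until success. It has mean cost $C_j$. Its duration has mean $\ell_j$ and variance at most $\ell_j^2-\ell_j$. If the channel has load below one, add a dummy pair whose job is one idle slot, with $\ell_j=1$ and with $T_j$ chosen so that $\sum_j\ell_j/T_j=1$.

Give the jobs of pair $j$ the labels $(\omega_j+n)T_j$, $n\ge0$, where the $\omega_j$ are independent and uniform on $[0,1]$. Execute the jobs consecutively in the order of their labels. Between two consecutive labels of pair $i$, the number of labels of $j\ne i$ is one of the two integers nearest to $T_i/T_j$. It has mean $T_i/T_j$ and variance at most $T_i/T_j$, and these numbers are independent. The time $X$ between consecutive completions of pair $i$ therefore satisfies
\[
\E X=\sum_j\frac{T_i}{T_j}\ell_j=T_i,\qquad
\operatorname{Var}X\le\sum_j\frac{T_i}{T_j}(2\ell_j^2-\ell_j)\le T_i(2\ell_{\max}-1).
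\]

The total age over this interval is $GX+X(X+1)/2$, where $G$ is the communication time of the preceding job of pair $i$. The variable $G$ is independent of $X$ and has mean $1/\lambda_1^i\le\ell_i/2$. The $n$th completion time divided by $n$ tends to $T_i$ almost surely, and the interval costs have bounded second moments. Hence the average cost of pair $i$ is at most the mean interval cost divided by $T_i$, which is at most
\[
\frac{\ell_i}2+\frac{T_i}2+\ell_{\max}+\frac{C_i}{T_i}\le\frac1{2\nu_i}+C_i\nu_i+2\ell_{\max}.
\]
Both claims now follow from \eqref{eq:lb}.
\end{proof}

\section{Tightness and Examples}\label{sec:tight}

\begin{proposition}\label{prop:tight}
Use the average criterion.
\begin{itemize}
\item[(i)] For one pair with zero operating costs and error-free modes, including a joint mode, $\JI=2$ and $\JT=5/2$.
\item[(ii)] For $N=M+1\ge3$ such pairs, $\JI\le2+2/N$ and $\JT\ge5/2$.
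\item[(iii)] Take one pair with $\lambda_0=\lambda_1=\lambda\le1/2$ and all active costs equal to $c$. Let the two functions of the joint mode each succeed with probability $\lambda$, but never together. Then $\JT-\JI\to1/(2\lambda)$ as $c\to\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
For $k\ge2$ we have $m_k\ge2$, and equality requires sensing in slot $k-2$ and delivery in slot $k-1$. Under time division, equality cannot hold in two consecutive slots. Hence $\JT\ge5/2$, and alternation attains this value for one pair. Using the joint mode in every slot keeps the age at $2$. This proves (i).

For (ii), let the pairs idle in rotation and otherwise use the joint mode. In each period of $N$ slots, a monitor has age $3$ twice and age $2$ otherwise. Part (iii) is proved in Appendix~\ref{app:tight}.
\end{proof}

The factor $5/4$ is also sharp within the parameter range of \cite{source}, where $\gamma$ and all success probabilities are below one. With zero costs and $\lambda_0=\lambda_1=\lambda_2=\lambda$, always using the joint action gives $\E m_k\le2/\lambda$. The argument above gives $\liminf_{\gamma\uparrow1}\JT\ge5/2$. It remains to let $\lambda\uparrow1$.

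The single-pair experiment of \cite{source} has $\gamma=0.85$, $\lambda_0=0.75$, $\lambda_1=0.95$, $c_0=5$, and no idling. Its optimal cost is at least $6$ per slot, and Theorem~\ref{th:single} shows that no admissible joint mode saves more than $0.49$.

\begin{remark}
The network bounds depend on the joint mode acting on one pair. Suppose instead that one signal could deliver to monitor $i$ while sensing process $i+1$. With $M=1$, zero costs, and no errors, a cyclic schedule would have average age $(N+3)/2$, while \eqref{eq:lb} gives $\JT\ge N$. The gain would be at least $2N/(N+3)$, which tends to two. In the same network, Theorem~\ref{th:congested} shows that the gain from same-pair integration tends to one.
\end{remark}

\section{Conclusions}\label{sec:concl}

In this paper, we compared optimal status updating with and without joint sensing and communication, under the ordering of costs and reliabilities in Section~\ref{sec:model}. For one pair, the largest possible gain is exactly $5/4$, and the saving per slot never exceeds $1/(\lambda_0+\lambda_1)$. Under the average criterion, the same factor is the limit for networks with many channels. The gain disappears as the number of pairs per channel grows with fixed success probabilities.

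Two cases remain open. We have not determined whether $5/4$ is the exact worst case for each fixed $M<N$. Our network bounds also do not cover discounting, where the price of a channel can vary over time and the monotonicity behind \eqref{eq:r} is no longer available.

\appendices

\section{Proof of Lemma \ref{lem:td}}\label{app:td}

We solve a restricted problem, in which a sample that is not transmitted is discarded, and then show that the restriction costs nothing.

For a candidate function $V$, define $\phi$, $U$, and $F$ as in the main text, and put
\[
B(m,b)=\phi(m)-V(m,b),\qquad\sigma(m)=\max\{c_0,\lambda_0[F(m)-U(m,0)]\}.
\]
The restricted Bellman operator maps $V$ to $\widetilde V$, where
\begin{align*}
\widetilde\phi(m)&=m+c_0+F(m)-\sigma(m)
=m+\min\{F(m),\ c_0+(1-\lambda_0)F(m)+\lambda_0U(m,0)\},\\
\widetilde V(m,b)&=\min\{\widetilde\phi(m),\ m+c_1+\lambda_1F(b)+(1-\lambda_1)U(m,b)\}.
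\end{align*}
Note that $\widetilde V(m,m)=\widetilde\phi(m)$. Let $\mathcal F$ be the class of functions such that
\begin{itemize}
\item[(a)] $\phi$, and $V(\cdot,b)$ for each $b$, are nondecreasing and discretely concave;
\item[(b)] $B\ge0$, and $B$ is nondecreasing in $m$;
\item[(c)] $B(m+1,b+1)\le B(m,b)$.
\end{itemize}

Let $V\in\mathcal F$. Nonnegative combinations and minima preserve monotonicity and concavity, so $\widetilde V$ satisfies (a). The function $\sigma(m)=\max\{c_0,\lambda_0\gamma B(m+1,1)\}$ is nondecreasing by (b). Moreover,
\[
\widetilde B(m,b)=\bigl[\lambda_1F(m)-\sigma(m)-\lambda_1F(b)+(1-\lambda_1)\gamma B(m+1,b+1)-\delta\bigr]^+ .
\]
Since $\lambda_1\ge\lambda_0$, the function
\[
\lambda_1F(m)-\sigma(m)=\min\{\lambda_1F(m)-c_0,\ (\lambda_1-\lambda_0)F(m)+\lambda_0U(m,0)\}
\]
is nondecreasing. Hence $\widetilde B$ satisfies (b). If $m$ and $b$ both increase by one, then $F(m)-F(b)$ does not increase, by concavity. The same is true of $-\sigma(m)$ and of $B(m+1,b+1)$. Hence $\widetilde B$ satisfies (c). Iterating from zero shows that the fixed point $V$ of the restricted operator belongs to $\mathcal F$.

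We next check the unrestricted Bellman equation for this $V$. The action values of $\mathsf{idle}$ and $\mathsf{sense}$ at $(m,m)$ have minimum $\phi(m)$. At $(m,b)$ they are smaller by $\gamma B(m+1,b+1)$ and by $(1-\lambda_0)\gamma B(m+1,b+1)$, respectively. By (b) and (c), both are at least $\phi(m)-B(m,b)=V(m,b)$. The action value of $\mathsf{comm}$ is also at least $V(m,b)$.

If $B(m,b)>0$, then $\mathsf{comm}$ attains $V(m,b)$. If $B(m,b)=0$, then $B(m+1,b+1)=0$, and $\mathsf{idle}$ or $\mathsf{sense}$ attains it. By uniqueness of the fixed point, $V$ is the time-division value function. This proves \eqref{eq:stop} and the monotonicity of $\phi$ and $s=\sigma$.

Since $(1+\beta)F(m)=\phi(m+1)$,
\[
s(m)+\beta F(m)-m=c_0+\phi(m+1)-\phi(m).
\]
The right-hand side is nonincreasing by concavity, which proves \eqref{eq:conc}.

For \eqref{eq:slope}, we argue as in \cite[Lemma~4]{source}. Let $L\ge0$ be the infimum of $V(m+1,b)-V(m,b)$. Increasing $m$ by one raises each action value by at least $1+\gamma(1-\lambda_1)L$. Thus $L\ge1+\gamma(1-\lambda_1)L$, that is, $\gamma L\ge y$. Summing the increments gives \eqref{eq:slope}.\qed

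\section{Proof of Lemma \ref{lem:avg}}\label{app:avg}

Start every pair at $(2,2)$, but take the decisions that $\pi$ would take from $(1,1)$. A monitor's age changes only while it holds the initial information, and then it is $k+2$ instead of $k+1$. The average cost is therefore still $J$.

For $\gamma<1$, let $v_i^\gamma$ and $a_i^\gamma$ be the discounted cost and discounted activity of pair $i$, both normalized by $1-\gamma$. Then $\sum_ia_i^\gamma\le M$. The standard inequality between Abel and Ces\`aro means gives $\limsup_{\gamma\uparrow1}\sum_iv_i^\gamma\le NJ$.

Fix $i$, and put $h_i=1/(\lambda_0^i+\lambda_1^i)$. Let $\mathcal C$ be the set of discounted cost--activity pairs $(v,a)$ of single-pair time-division policies started at $(2,2)$. This set is convex, by initial randomization, and contains a point with $a=0$. Adding $w\ge0$ to every active cost preserves the assumption. Thus \eqref{eq:main} gives
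\begin{equation}\label{eq:dual}
\inf_{(v,a)\in\mathcal C}(v+wa)\le v_i^\gamma+h_i+wa_i^\gamma\qquad(w\ge0).
\end{equation}
We claim that $\mathcal C$ contains a point with
\[
v<v_i^\gamma+h_i+(1-\gamma),\qquad a<a_i^\gamma+(1-\gamma).
\]
Otherwise, a nonzero linear functional $w_1v+w_2a$ with $w_1,w_2\ge0$ separates $\mathcal C$ from this open quadrant. The point with $a=0$ excludes $w_1=0$, and \eqref{eq:dual} excludes $w_1>0$.

Run the corresponding policy for an independent time $\tau$ with $\Pr(\tau>k)=\gamma^k$. This episode has mean length $1/(1-\gamma)$, mean cost $v/(1-\gamma)$, and mean activity $a/(1-\gamma)$. The mean age in its last slot is at most $v$. Then repeat the two actions $\mathsf{sense},\mathsf{comm}$ until both succeed in the same repetition. This returns the state to $(2,2)$, in mean time $O(1)$ and at mean cost $O(1+v)$, with constants independent of $\gamma$. Restart the procedure from there.

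The resulting process is regenerative and aperiodic, and it delivers a new sample in every cycle. By the renewal-reward and renewal theorems, its average cost is at most $v+O((1-\gamma)(1+v))$, and its activity probability converges to a limit of at most $a+O(1-\gamma)$. Taking the same decisions from $(1,1)$ increases no age. Summing over $i$ and choosing $\gamma$ close to one proves the lemma.\qed

\section{Proof of Proposition \ref{prop:tight}(iii)}\label{app:tight}

Put $T=2\sqrt{c/\lambda}$. All estimates are for fixed $\lambda$ as $T\to\infty$.

For the integrated system, idle for $\lceil T\rceil$ slots, use the joint mode until a new sample is delivered, and repeat. A cycle has mean length $T'=T+O(1)$, variance $O(1)$, and mean operating cost $2c/\lambda=T^2/2$. While the joint mode is used, successes occur with probability $2\lambda$ per slot, and their types are independent of their times. The delivered sample thus has mean age $1/(2\lambda)$. Consequently,
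\begin{equation}\label{eq:ub}
\JI\le\frac1{2\lambda}+\frac{T'+1}2+\frac{T^2}{2T'}+O(1/T)=T+\frac12+\frac1{2\lambda}+O(1/T).
\end{equation}

Now take a time-division policy with finite average cost, and fix $\eta>0$. Put $H=T+1/\lambda-\eta$ and $f(b)=((H-b)^+)^2/2$. The age $m_k$ counts the slots up to $k$ that are later than the monitor's sample. A delivery in state $(b+d,b)$ removes $d$ such slots, which have been counted $b+1,\dots,b+d$ times. Its contribution to the total age is therefore
\[
\frac{d(d+1)}2+db\ge\Bigl(H+\frac12\Bigr)d-f(b).
\]
Over $n$ slots, the values of $d$ add up to $n+1-m_n$. Also $\E m_n=o(n)$, because $m_n^2/2\le\sum_{k\le n}m_k$.

Every active slot succeeds with probability $\lambda$. In expectation, we may thus charge the operating cost as $c/\lambda=T^2/4$ per success. Attach to each acquired sample the number $G$ of communication attempts that it would need. This variable is geometric with mean $1/\lambda$ and is independent of the history up to acquisition. If the sample is delivered, its age is at least $G$. Its charges, less $f(b)$ in case of delivery, are therefore at least
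\[
\frac{T^2}2-\max\Bigl\{f(G),\frac{T^2}4\Bigr\}.
\]
The event $f(G)<T^2/4$ has probability exponentially small in $T$. Hence
\[
\E\max\{f(G),T^2/4\}\le\tfrac12\E(H-G)^2+o(1)=\frac{T^2}2-\eta T+O(1).
\]
For large $T$, each sample thus has nonnegative expected net charge, so $\JT\ge H+1/2$. Comparing with \eqref{eq:ub} and letting $\eta\downarrow0$ gives $\liminf_{c\to\infty}(\JT-\JI)\ge1/(2\lambda)$. Theorem~\ref{th:single} gives the reverse inequality.\qed

\end{document}
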